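# Regularity Analysis of Robin Problems on Convex Domains for Deep Ritz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the deep Ritz method (DRM) rest on the regularity of a Robin problem. Under homogeneous Dirichlet or Neumann conditions, convexity of the domain alone gives $H^2$ and Lipschitz estimates. We show that both can fail for the Robin problem, and we determine the exact loss. For boundary data in $H^{1/2}$, the best $H^2$ constant over convex domains of curvature at most $\kappa$ grows like $\sqrt{\log\kappa}$. In dimension $d\ge3$ there is a convex domain on which the penalized Dirichlet solution with constant source has unbounded gradient, for every penalty parameter. The optimal gradient bound is $\sqrt{\log(1/\mathrm{dist}(x,\partial\Omega))}$, while in the plane the gradient is bounded. As a consequence, the known approximation rate of sigmoidal networks extends to all convex domains, but no fixed bound on the network gradients is sufficient.

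## 1 Introduction

Elliptic equations are a standard test for PDE solvers built on neural networks. The deep Ritz method [4] minimizes a sampled energy over a class of networks and imposes Dirichlet conditions by a boundary penalty. Its target is therefore the solution $u_R$ of a Robin problem

$$-\Delta u+wu=f\ \text{ in }\Omega,\qquad \alpha u+\beta\,\partial_nu=g\ \text{ on }\partial\Omega, \tag{1.1}$$

with $\alpha\ge0$ and $\beta>0$. The case $\alpha=0$ is the Neumann problem. The case $\alpha=1$, $g=0$ is the penalized Dirichlet problem.

Jiao, Lai, Lo, Wang and Yang [9] analyze DRM on a domain that is both convex and $C^\infty$, with $g\in H^{1/2}(\partial\Omega)$. Their starting point is the estimate $\|u_R\|_{H^2}\le C/\beta$ [9, Lemma 3.2], where only the data appear as arguments of $C$. Analyses over networks with bounded gradients, such as [3], also need the target to be Lipschitz. On a fixed smooth domain such estimates are classical. But domains such as rounded cubes have very large curvature, so it matters which of the two geometric assumptions supplies the regularity.

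### 1.1 Related works and contributions

On every convex domain, $H^2$ regularity holds under homogeneous Dirichlet, Neumann and Robin conditions [6]. Lamberti and Provenzano [10, 11] recently extended it to Steklov eigenfunctions and to Robin eigenfunctions with a parameter of either sign. In all these cases either $u$ vanishes on the boundary or $\partial_nu$ is a multiple of $u$.

For bounded sources, the gradient is bounded under homogeneous Dirichlet conditions by a barrier argument, and under homogeneous Neumann conditions by a theorem of Maz'ya [12]. For inhomogeneous Neumann data and for Robin conditions, the known estimates on general convex domains are in $L^p$ with $p<\infty$ [5, 15]. Andrews, Clutterbuck and Hauer [1] studied constant Neumann data on convex polyhedra in order to disprove log-concavity of the Robin ground state. Our three-dimensional example uses their "consistent normals" and their expansion on cones. Later analyses of DRM, such as [13, 14], take the regularity of the solution as an input.

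**Is convexity alone enough for the $H^2$ and Lipschitz estimates of the Robin solution? If not, exactly how much is lost?**

We have not found these questions treated in the literature. Put $L(t)=\log(e+t)$, $\delta(x)=\mathrm{dist}(x,\partial\Omega)$ and $\ell=\min\{1,\beta/\alpha\}$. Our answers are the following.

- On smooth convex domains of curvature at most $\kappa$,
$$\|u_R\|_{H^2}\le C\big(\|f\|_{L^2}+\beta^{-1}\sqrt{L(\kappa\ell)}\,\|g\|_{H^{1/2}}\big),$$
and the factor $\sqrt{L(\kappa\ell)}$ is optimal. On a general convex domain, $g\in H^{1/2}$ does not imply $u_R\in H^2$. An extra logarithmic smoothness of order $\gamma$ restores the implication exactly when $\gamma>1/2$.
- For bounded $f$ and Hölder continuous $g$, on every convex domain,
$$|\nabla u_R(x)|\le C\sqrt{L(\ell/\delta(x))}.$$
For $d\ge3$ this growth is attained with $f=1$ and $g=0$, for all $\alpha,\beta>0$. For $d=2$ the gradient is bounded.

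**Table 1.** Regularity on general convex domains.

| Paper | Boundary condition | Result |
|---|---|---|
| [6] | homogeneous Dirichlet, Neumann, Robin | $H^2$ |
| [10, 11] | Steklov and Robin eigenfunctions | $H^2$ |
| [12] | homogeneous Neumann | bounded gradient |
| [5, 15] | inhomogeneous Neumann, Robin | $\nabla u\in L^p$, $p<\infty$ |
| This paper | Neumann and Robin, $g\in H^{1/2}$ | sharp $\sqrt{\log}$ loss in $H^2$ |
| This paper | Neumann and Robin, Hölder $g$ | sharp $\sqrt{\log}$ gradient growth for $d\ge3$, none for $d=2$ |

The upper bounds come from one estimate for the solution with normal derivative $1$. The classical Bochner–Reilly computation for this solution leaves a boundary term with no sign. The main new step, Lemma 4.2, bounds that term at each scale independently of the size of the gradient.

Section 2 collects preliminaries, and Section 3 decomposes the gradient. Sections 4 and 5 contain the upper and lower estimates. Section 6 states and proves the main results, and Section 7 concludes.

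## 2 Convex Domains

Let $d\ge2$. We write $n$ for the outer normal and $\sigma$ for surface measure. Unlabelled norms are $L^2$ norms. On a smooth ($C^\infty$) convex boundary, $\nabla_T$ and $\Delta_T$ are the tangential operators, $II\ge0$ is the second fundamental form, and $H=\operatorname{tr}II$. Curvature at most $\kappa$ means $II\le\kappa$. Throughout we assume:

**(A)** $\Omega\subset[0,1]^d$ is open and convex and contains a ball $B(z,\tau)$. Moreover $w\in L^\infty$, $w\ge c_w>0$, $\alpha\ge0$ and $\beta>0$.

Unless stated otherwise, constants depend only on $d,\tau,c_w,\|w\|_\infty$ and the exponents involved.

Call a bounded open convex set $D$ *admissible* if $D\cap B(x,1)$ contains a ball of radius $\tau_0$ for each $x\in\overline D$. Here $\tau_0$ is a small constant depending on $d$ and $\tau$. Then $D\cap B(x,r)$ contains a ball of radius $\tau_0r$ for $r\le1$. All dilates $t\Omega$ with $t\ge1$ are admissible. Every admissible set can be approximated from outside by smooth convex sets, which are admissible with $\tau_0/2$.

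Admissible sets are uniformly Lipschitz. There are constants $r_0>0$ and $m\ge1$ such that, in suitable coordinates centred at any $\xi\in\partial D$,

$$Q_r:=D\cap\{|x'|<r,\ |x_d|<2mr\}=\{|x'|<r,\ \varphi(x')<x_d<2mr\}\qquad(r\le2r_0).$$

Here $\varphi$ is convex and $m$-Lipschitz, $\varphi(0)=0$, and $\operatorname{diam}Q_{2r_0}\le1$. Let $\Gamma_r$ be the graph of $\varphi$ over $|x'|<r$. The trace, extension, Poincaré and Morrey inequalities hold with uniform constants.

The level sets of $\delta$ are convex surfaces, so $|\{\delta<t\}\cap B(x,r)|\le Ctr^{d-1}$. Thus, for all $x\in\mathbb R^d$ and $r>0$,

$$\sigma(\partial D\cap B(x,r))\le Cr^{d-1},\qquad \int_{D\cap B(x,r)}L(1/\delta)^q\le C r^dL(1/r)^q. \tag{2.1}$$

**Lemma 2.1.** *Let $G$ be the Neumann Green function of $1-\Delta$ on an admissible $D$, and let $r=|x-y|$. Then*

$$|\nabla_xG|+|\nabla_yG|\le Cr^{1-d}e^{-cr},\qquad G\le Ce^{-cr}\begin{cases}r^{2-d},&d\ge3,\\ L(1/r),&d=2.\end{cases} \tag{2.2}$$

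*For every $A\ge1$,*

$$G(x,y)\ge c_A\sum_{j\ge0}2^{j(d-2)}\mathbf 1\{r\le A2^{-j}\}. \tag{2.3}$$

*Proof.* The closure of a convex domain is an $RCD^*(0,d)$ space. By [8, Theorem 1.1 and Corollary 1.1], its Neumann heat kernel satisfies

$$p_t(x,y)\ge\frac{c\,e^{-r^2/3t}}{|D\cap B(y,\sqrt t)|},\qquad p_t+\sqrt t\,|\nabla p_t|\le\frac{Ce^{-r^2/5t}}{|D\cap B(y,\sqrt t)|}.$$

The volume is comparable to $t^{d/2}$ for $t\le1$ and is at least $c$ for $t\ge1$. Now use $G=\int_0^\infty e^{-t}p_t\,dt$. The $j$-th term of (2.3) comes from $4^{-j-1}<t<4^{-j}$. ∎

## 3 Robin Problem and Gradient Decomposition

Put $\lambda=\alpha/\beta$, so that $\ell=1/\max\{1,\lambda\}$. The function $u_R\in H^1(\Omega)$ is defined by

$$a(u_R,\phi)+\lambda\int_{\partial\Omega}u_R\phi=\int_\Omega f\phi+\frac1\beta\int_{\partial\Omega}g\phi\quad\text{for all }\phi\in H^1(\Omega),$$

where $a(u,\phi)=\int_\Omega(\nabla u\cdot\nabla\phi+wu\phi)$. Testing with $u_R$ gives $\|u_R\|_{H^1}\le C(\|f\|+\beta^{-1}\|g\|_{L^2(\partial\Omega)})$.

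For $\gamma\ge0$ and $k$ on $\mathbb R^d$, let

$$\|k\|_{1,\gamma}^2=\int_{\mathbb R^d}(1+|\xi|^2)L(|\xi|)^{2\gamma}|\hat k(\xi)|^2\,d\xi .$$

Let $H^{1/2,\gamma}(\partial\Omega)$ be the space of traces of such functions, with the quotient norm. For $\gamma=0$ this is $H^{1/2}(\partial\Omega)$. Each of these spaces contains $H^s(\partial\Omega)$ for $s>1/2$.

On an admissible $D$, let $v^k=v^k_D$ solve

$$v^k-\Delta v^k=0\ \text{ in }D,\qquad\partial_nv^k=k\ \text{ on }\partial D.$$

Write $v=v_D$ for the solution with $k=1$.

**Lemma 3.1.** *Let $D$ be bounded and convex.*

1. *If $u\in H^1(D)$, $\Delta u\in L^2$ and $\partial_nu+\lambda u=0$ with $\lambda\ge0$, then $\|\nabla^2u\|\le\|\Delta u\|$.*
2. *If $D$ is smooth, $u\in H^2(D)$, $W\in H^1(D)^d$ and $W\cdot n=\partial_nu$, then $\|\nabla^2u\|\le\|\Delta u\|+C\|\nabla W\|$.*

*Proof.* For (1) see [6, §§3.1–3.2]. For (2), put $Z=\nabla u-W$, so that $Z\cdot n=0$. By [6, Theorem 3.1.1.1],

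$$\int_D\Big((\operatorname{div}Z)^2-\sum_{i,j}\partial_iZ_j\,\partial_jZ_i\Big)=\int_{\partial D}II(Z,Z)\ge0.$$

Hence $\|\nabla Z\|^2\le\|\operatorname{div}Z\|^2+\frac12\sum_{i,j}\|\partial_iW_j-\partial_jW_i\|^2$. ∎

The next result shows that $v$ carries all the unboundedness of the gradient.

**Proposition 3.2.** *Let $D$ be admissible. Suppose $U-\Delta U=F$ and $\partial_nU=k$, with $|F|\le1+\delta$ and $|k|\le1$. Let $\delta(x)\le1$; if $F=0$, let $x\in D$ be arbitrary. Then*

$$|U(x)|\le C,\qquad|\nabla U(x)|\le CL(1/\delta(x)). \tag{3.1}$$

*If also $[k]_{C^\theta(\partial D)}\le1$ for some $\theta\in(0,1)$, and $\xi$ is a boundary point nearest to $x$, then*

$$|\nabla U(x)-k(\xi)\nabla v(x)|\le C. \tag{3.2}$$

*Proof.* Use $U=\int_DGF+\int_{\partial D}Gk$ together with (2.1) and (2.2). The volume term and its gradient are bounded, because $\delta(y)\le1+|x-y|$. The boundary term is bounded, and its gradient is at most

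$$C\int_{\partial D}|x-y|^{1-d}e^{-c|x-y|}\,d\sigma(y)\le CL(1/\delta(x)).$$

For (3.2), subtract $k(\xi)v$. For $y\in\partial D$ we have $|y-\xi|\le2|x-y|$. So the last integrand gains a factor $|x-y|^\theta$, and the integral is bounded. ∎

**Lemma 3.3.** *Fix an admissible $D$ and a bounded Lipschitz function $k$ on $\mathbb R^d$. If $D'$ is convex and $D\subset D'\subset D+B(0,s)$ with $s\le1$, then*

$$\|v^k_{D'}-v^k_D\|_{H^1(D)}\le C_{D,k}\,s^{1/4}.$$

*Proof.* By (3.1) and (2.1), both solutions are bounded in $W^{1,2d}$. Extend $v^k_D$ to $\mathbb R^d$ and put $\phi=v^k_{D'}-v^k_D$. Then $\phi$ is bounded in $W^{1,2d}(D')$ and in $C^{1/2}(\overline{D'})$. The two weak formulations give

$$\|\phi\|_{H^1(D)}^2=\int_{\partial D'}k\phi-\int_{\partial D}k\phi-\int_{D'\setminus D}\big(\nabla v^k_{D'}\cdot\nabla\phi+v^k_{D'}\phi\big).$$

The last integral is $O(|D'\setminus D|^{1-1/d})=O(s^{1/2})$.

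The nearest point projection $\partial D'\to\partial D$ is onto, is $1$-Lipschitz, and moves points by at most $s$. It therefore pushes $\sigma|_{\partial D'}$ to a measure that dominates $\sigma|_{\partial D}$. The excess mass is $O(s)$ by Steiner's formula. So the two boundary integrals differ by $O(s^{1/2})$. ∎

## 4 Upper Estimates

We first treat the plane. The argument is the classical bounded slope barrier, applied to a conjugate function.

**Lemma 4.1.** *If $d=2$ and $D$ is smooth and admissible, then $|\nabla v|\le C$.*

*Proof.* By (3.1) we may assume $\delta(x)<r_0/2$. Take the chart $Q=Q_{r_0}$ at the nearest boundary point $\xi$. Let $N$ be the Newtonian potential with $\Delta N=v\mathbf 1_Q$, so that $\|N\|_{C^{1,1/2}(\overline Q)}\le C$. Let $\tilde v$ be the harmonic conjugate of $v-N$ with $\tilde v(\xi)=0$. By (3.1) and Morrey's inequality, $|\tilde v|\le C$ on $\overline Q$.

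Choose coordinates $y$ with $\xi=0$ and $D\subset\{y_2>0\}$. Parametrize $\Gamma_{r_0}$ by arc length $s$, with tangent $(\cos\vartheta,\sin\vartheta)$. Then $\vartheta$ is nondecreasing, $\vartheta(0)=0$ and $|\vartheta|\le2\arctan m$. Therefore $1-\cos\vartheta\le m|\sin\vartheta|$, and integration gives $|s-y_1|\le my_2$.

Along the curve, $d\tilde v/ds=1-\nabla N\cdot n$. The integral $\int_0^s\nabla N(0)\cdot n$ is a linear function of $y(s)$. Hence there is a linear function $\Lambda$ with bounded coefficients such that

$$|\tilde v-\Lambda|\le C(y_2+|y|^{3/2})\quad\text{on }\Gamma_{r_0}.$$

The same bound holds on the rest of $\partial Q$, where $|y|\ge r_0$.

Let $\omega$ be the angle from the $y_2$-axis. The function $\Theta=3y_2-|y|^{3/2}\cos(3\omega/2)$ is harmonic in the upper half-plane. For $|y|\le1$ it satisfies $c(y_2+|y|^{3/2})\le\Theta\le4|y|$. The maximum principle gives $|\tilde v|\le C|y|$ in $Q$. The interior gradient estimate on $B(x,\delta(x))$ now bounds $|\nabla\tilde v(x)|=|\nabla(v-N)(x)|$. ∎

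The key estimate involves derivatives and curvature, but not the size of the vector field itself.

**Lemma 4.2.** *Let $D$ be smooth and admissible, and let $r\le r_0$. Let $V$ be a smooth vector field with $V\cdot n=1$ on $\Gamma_{2r}$, and put*

$$\mathcal E=r^{2-d}\Big(\int_{Q_{2r}}|\nabla V|^2+\int_{\Gamma_{2r}}II(V-n,V-n)\Big).$$

*If $\psi\in C^1_c(\Gamma_r)$ and $|\psi|+r|\nabla_T\psi|\le r^{2-d}$, then*

$$\Big|\int_{\partial D}\nabla_T\psi\cdot V\,d\sigma\Big|\le C(1+\mathcal E^{1/2}).$$

*Proof.* Scale to $r=1$. Let $b$ be the mean of $V$ on $Q_2$, and let $Z=V-b$. Then

$$\|Z\|_{H^1(Q_2)}^2+\|Z\|_{L^2(\Gamma_2)}^2\le C\mathcal E. \tag{4.1}$$

Regard traces on $\Gamma_2$ as functions of $x'$, and let a prime denote the first $d-1$ components. Put

$$p=\nabla\varphi,\quad M=\nabla^2\varphi\ge0,\quad A=\sqrt{1+|p|^2},\quad q=p/A,\quad T=V'-q,\quad S=b'-q.$$

Then $n\,d\sigma=(p,-1)\,dx'$, $\nabla A=Mq$ and $Z'=T-S$. The tangent vector $V-n$ has coordinates $T$, so

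$$II(V-n,V-n)\,d\sigma=T\cdot MT\,dx'.$$

The constraint reads $V'\cdot p-V_d=A$. Thus $s:=Z'\cdot p-Z_d$ equals $A-b'\cdot p+b_d$. Differentiating these two relations gives

$$MT=\nabla Z_d-\sum_{j<d}p_j\nabla Z_j,\qquad\nabla s=-MS. \tag{4.2}$$

Fix a cutoff $0\le\eta\le1$ in $C_c^\infty(|x'|<2)$ with $\eta=1$ for $|x'|\le1$. Consider

$$J=\int_{\Gamma_2}\eta\;n\cdot\big[(Z\cdot\nabla)Z-Z\operatorname{div}Z\big]\,d\sigma .$$

The divergence of the bracket is $\sum_{i,j}\partial_iZ_j\partial_jZ_i-(\operatorname{div}Z)^2$. Extend $\eta$ to a cutoff vanishing near the top of $Q_2$. The divergence theorem and (4.1) give $|J|\le C\mathcal E$.

On the other hand, the integrand of $J$ is $\eta\sum_{i,j}Z_i(n_j\partial_i-n_i\partial_j)Z_j$, which contains only tangential derivatives. We may therefore compute $J$ as if $Z$ did not depend on $x_d$. Using (4.2) and integrating by parts,

$$\begin{aligned}J&=-\int\eta\,Z'\cdot MT\,dx'-\int\eta\,s\operatorname{div}Z'\,dx'\\&=-\int\eta\,Z'\cdot M(T+S)\,dx'+\int s\,\nabla\eta\cdot Z'\,dx'.\end{aligned}$$

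Since $Z'=T-S$ and $|s|\le C|Z|$, we obtain

$$\int\eta\,S\cdot MS\,dx'=\int\eta\,T\cdot MT\,dx'+J-\int s\,\nabla\eta\cdot Z'\,dx'\le C\mathcal E. \tag{4.3}$$

Finally, write $T=(Z'-q)+b'$ and integrate the part containing $b'$ by parts:

$$\int\nabla_T\psi\cdot V\,d\sigma=\int A\,T\cdot\nabla\psi\,dx'=\int A(Z'-q)\cdot\nabla\psi\,dx'-\int\psi\,(S+q)\cdot Mq\,dx'.$$

The first term on the right is at most $C(1+\mathcal E^{1/2})$ by (4.1). For the second, note that $|q|\le1$ and $\int_{|x'|<1}\operatorname{tr}M\le Cm$. The Cauchy–Schwarz inequality for $M$ and (4.3) give the same bound. ∎

**Theorem 4.3.** *If $D$ is smooth and admissible, then for all $x\in D$,*

$$|\nabla v(x)|^2+\int_DG(x,y)|\nabla^2v(y)|^2\,dy\le CL(1/\delta(x)). \tag{4.4}$$

*If the curvature is at most $\kappa$, then also $\|\nabla v\|_\infty^2\le CL(\kappa)$.*

*Proof.* Let $P=\frac12|\nabla v|^2$. Then $P-\Delta P=-|\nabla^2v|^2-P$. Tangential differentiation of $\partial_nv=1$ gives $\nabla^2v(n,\nabla_Tv)=-II(\nabla_Tv,\nabla_Tv)$. Also $\nabla^2v(n,n)=v-H-\Delta_Tv$. Thus

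$$\partial_nP=v-H-\Delta_Tv-II(\nabla_Tv,\nabla_Tv).$$

Define the measure $\nu=|\nabla^2v|^2\,dy+II(\nabla_Tv,\nabla_Tv)\,d\sigma$. Green's formula, $H\ge0$ and $0\le v\le C$ give

$$P(x)+\int G(x,\cdot)\,d\nu\le C+I,\qquad I=\int_{\partial D}\nabla_TG(x,\cdot)\cdot\nabla v\,d\sigma. \tag{4.5}$$

If $d=2$, Lemma 4.1 and (2.2) give $|I|\le CL(1/\delta(x))$, which proves (4.4). Let $d\ge3$.

*Distant boundary points.* In any chart, integrate Rellich's identity

$$\operatorname{div}\big(e_d|\nabla v|^2-2\partial_dv\,\nabla v\big)=-2v\,\partial_dv$$

against a cutoff. Since $n_d\le-c$ and $\partial_nv=1$, (3.1) and (2.1) give $\int_{\Gamma_{r_0}}|\nabla v|^2\le C$. Summing over charts,

$$\int_{\partial D}e^{-c|x-y|}|\nabla v|\,d\sigma(y)\le C. \tag{4.6}$$

This bounds $I$ when $\delta(x)\ge r_0$.

*Nearby boundary points.* Otherwise, take the chart at a nearest boundary point $\xi$. Put $r_j=2^{-j}r_0$, and choose $K$ with $r_K\le\delta(x)<2r_K$. Take a dyadic partition of unity $1=\chi_{\rm out}+\sum_{j=0}^K\chi_j$ on $\partial D$ such that:

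- $\chi_{\rm out}$ vanishes on $\Gamma_{r_0/2}$;
- $\chi_j$ is supported in $\Gamma_{r_j}$, and $|\nabla_T\chi_j|\le C/r_j$;
- $\chi_j$ vanishes on $\Gamma_{r_j/4}$ for $j<K$.

Since $|y-\xi|\le2|x-y|$ on $\partial D$, we have $|x-y|\ge r_j/8$ on the support of $\chi_j$, including for $j=K$. By (2.2), Lemma 4.2 applies to $V=\nabla v$ and $\psi=c\chi_jG(x,\cdot)$. The contribution of $\chi_{\rm out}G$ is bounded by (4.6). Hence

$$|I|\le C\sum_{j=0}^K(1+\mathcal E_j^{1/2}),\qquad\mathcal E_j=r_j^{2-d}\,\nu(\overline{Q_{2r_j}}).$$

Each $\overline{Q_{2r_j}}$ lies in $B(x,C2^{-j})$. So (2.3) gives $\sum_j\mathcal E_j\le C\int G\,d\nu$, and

$$|I|\le C(K+1)+C\Big((K+1)\int G\,d\nu\Big)^{1/2}\le C(K+1)+\frac12\int G\,d\nu .$$

Insert this in (4.5). Since $K+1\le CL(1/\delta(x))$, we obtain (4.4).

*Bounded curvature.* Put $s=r_0/(1+\kappa)$. After dilation by $1/s$, the chart $Q_s$ has bounded $C^{1,1}$ norm. The local $W^{2,2d}$ estimate for the Neumann problem [6, §2.3.3] and Morrey's inequality give

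$$\sup_{Q_{s/2}}|\nabla v|\le C+C\Big(\frac1{|Q_s|}\int_{Q_s}|\nabla v|^{2d}\Big)^{1/(2d)}\le C\sqrt{L(\kappa)},$$

by (4.4) and (2.1). Points with $\delta\ge s/2$ are covered by (4.4). ∎

By Lemma 3.3, the bound $|\nabla v|^2\le CL(1/\delta)$ and Lemma 4.1 hold on every admissible domain, smooth or not.

The field $k\nabla v$ has normal component $k$. We now use it in Lemma 3.1(2).

**Lemma 4.4.** *Let $D$ be smooth and admissible. Let $k\in H^1(\mathbb R^d)$ have Fourier support in $|\xi|\le R$, where $R\ge1$. Then*

$$\|k\nabla v\|_{H^1(D)}^2\le CL(R)\|k\|_{H^1}^2.$$

*Proof.* We have $k=\Phi_R*k$, where $\Phi_R=R^d\Phi(R\,\cdot)$ for a fixed even Schwartz function $\Phi$. So $k^2\le C|\Phi_R|*k^2$, and likewise for $\nabla k$. By (4.4) and (2.1), $|\Phi_R|*(\mathbf 1_D|\nabla v|^2)\le CL(R)$. Hence

$$\int_D(k^2+|\nabla k|^2)|\nabla v|^2\le CL(R)\|k\|_{H^1}^2.$$

It remains to bound $\int k^2E\le C\int k^2E_R$, where $E=\mathbf 1_D|\nabla^2v|^2$ and $E_R=|\Phi_R|*E$. Let $K=\lceil\log_2R\rceil$. We claim that

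$$\sum_{j=0}^K2^{j(d-2)}\int_{B(y,2^{-j})}E\le CL(R)\qquad(y\in\mathbb R^d). \tag{4.7}$$

Projecting $y$ onto $\overline D$ can only increase the sum. For $y\in\overline D$, choose $x\in D\cap B(y,2^{-K})$ with $\delta(x)\ge\tau_02^{-K}$. Then (2.3) with $A=2$ and (4.4) at $x$ prove (4.7).

The bound (4.7) is preserved by convolution with $|\Phi_R|$. Its last term shows that $E_R\le CR^2L(R)$. The kernel $\mathcal G$ of $(1-\Delta)^{-1}$ on $\mathbb R^d$ satisfies

$$\mathcal G(y)\le C\sum_{j\ge0}2^{j(d-2)}\mathbf 1\{|y|<2^{-j}\}+Ce^{-|y|/2}.$$

Use (4.7) for the terms $j\le K$ and for the exponential. Use the pointwise bound on $E_R$ for $j>K$. This gives $\mathcal G*E_R\le CL(R)$.

By Schur's test with the function $E_R^{1/2}$, the operator $E_R^{1/2}(1-\Delta)^{-1}E_R^{1/2}$ has norm at most $CL(R)$. Equivalently, $\int k^2E_R\le CL(R)\|k\|_{H^1}^2$. ∎

**Corollary 4.5.** *Let $D$ be admissible.*

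1. *For $k$ as in Lemma 4.4, $\|v^k\|_{H^2(D)}\le C\sqrt{L(R)}\,\|k\|_{H^1}$.*
2. *If $D$ is smooth with curvature at most $\kappa$, then for each $k\in H^1(D)$ there is a field $W$ with $W\cdot n=k$ and $\|W\|_{H^1}\le C\sqrt{L(\kappa)}\,\|k\|_{H^1}$.*

*Proof.* For smooth $D$, (1) follows from Lemmas 3.1(2) and 4.4. The general case follows from Lemma 3.3 and weak lower semicontinuity.

For (2), extend $k$ to $\mathbb R^d$ and split it as $k_{\le R}+k_{>R}$ at frequency $R=1+\kappa$. By Blaschke's rolling theorem, $\delta$ is smooth on $\{\delta\le1/(2R)\}$, and $|\nabla^2\delta|\le CR$ there. So $W_0=-(1-2R\delta)_+\nabla\delta$ satisfies $W_0\cdot n=1$, $|W_0|\le1$ and $|\nabla W_0|\le CR$. Since $R\|k_{>R}\|\le C\|k\|_{H^1}$, we may take $W=k_{\le R}\nabla v+k_{>R}W_0$. ∎

## 5 Lower Estimates

The obstruction to $H^2$ regularity is that a rounded corner costs a fixed amount, however small its radius.

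**Lemma 5.1.** *Let $S$ be a planar sector with radius $r$, opening $\omega\in(0,\pi)$ and arc $\Sigma$. For $u\in H^2(S)$ and $t\in\mathbb R$,*

$$t^2\le C_\omega\Big(\int_S|\nabla^2u|^2+\frac1r\int_\Sigma|\partial_nu-t|^2\Big).$$

*Proof.* Let $b$ be the mean of $\nabla u$ on $S$. The trace and Poincaré inequalities give $r^{-1}\int_\Sigma|\nabla u-b|^2\le C_\omega\int_S|\nabla^2u|^2$. The functions $1,\cos,\sin$ are linearly independent on any interval, so $r^{-1}\int_\Sigma|t-b\cdot n|^2\ge c_\omega t^2$. Now write $t-b\cdot n=(t-\partial_nu)+(\nabla u-b)\cdot n$. ∎

The obstruction to Lipschitz regularity is a vertex whose three normals are nearly linearly dependent. There the vector $b$ with $b\cdot n=1$ on all three faces is large.

**Lemma 5.2.** *Let $d\ge3$. There is a convex domain $\Omega_*\subset[\frac14,\frac34]^d$ with the following property. For every large odd $j$ there is a set $E_j\subset\Omega_*$ such that*

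$$|E_j|\ge e^{-C4^j},\qquad e^{-C4^j}\le\delta\le4^{-j}\ \text{ on }E_j,\qquad\frac1{|E_j|}\int_{E_j}|\nabla v_{\Omega_*}|\ge c2^j.$$

*Proof.* First let $d=3$. For $i\ge0$, let $a_i(t)=\frac12t^2-\frac12(t-2^{-i})^2$, an affine function of slope $2^{-i}$. Put

$$\varphi_i=a_i(x_2)\ \ (i\text{ odd}),\qquad\varphi_i=a_i(x_2)+|x_1|\ \ (i\text{ even}).$$

Up to a translation, let $\Omega_*=\{x\in B(0,\frac14):x_3>\sup_i\varphi_i\}$.

*The vertex.* Fix a large odd $j$, and put $\varepsilon=2^{-j-1}$ and $t_j=3\cdot2^{-j-2}$. At $(x_1,x_2)=(0,t_j)$ we have $\varphi_j=\varphi_{j+1}$, and every other $\varphi_i$ is smaller by at least $\frac3{32}4^{-j}$. All differences $\varphi_i-\varphi_j$ are $\sqrt2$-Lipschitz. So within distance $\rho=4^{-j}/20$ of the vertex $(0,t_j,a_j(t_j))$, the domain is a translate of the cone

$$\mathcal C=\{y:\ y_3>\varepsilon y_2+\max(|y_1|,\varepsilon y_2)\}.$$

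Its normals are $(\pm1,\varepsilon,-1)/\sqrt{2+\varepsilon^2}$ and $(0,2\varepsilon,-1)/\sqrt{1+4\varepsilon^2}$. The vector $b$ with $b\cdot n=1$ on all three faces satisfies

$$b_1=0,\qquad\varepsilon b_2=\sqrt{1+4\varepsilon^2}-\sqrt{2+\varepsilon^2},\qquad b_3=O(1).$$

Thus $|b|$ is comparable to $1/\varepsilon$.

*The spectral gap.* On $\mathcal C$, let $s=y_3-\varepsilon y_2>0$ and $\phi=s-\varepsilon y_2/2$. Then $\phi\ge s/2$ and $\phi\ge\varepsilon|y_2|/2$, so the linear function $\phi$ satisfies $\phi\ge\varepsilon|y|/8$. Hence the spherical triangle $\mathcal C\cap S^2$ lies in a cap of radius $\pi/2-c\varepsilon$, and its diameter is at most $\pi-2c\varepsilon$.

For a geodesically convex domain in $S^2$, the first nonzero Neumann eigenvalue $\mu_1$ satisfies $\pi-\operatorname{diam}\le C(\mu_1-2)^{1/2}$ [2, Theorem 1.3]. So $\mu_1\ge2+c\varepsilon^2$.

A harmonic function on $\mathcal C_r=\mathcal C\cap B(0,r)$ with zero Neumann data on the faces is a series $\sum_ic_i|y|^{\gamma_i}Y_i$. Here the $Y_i$ are the Neumann eigenfunctions and $\gamma_i(\gamma_i+1)=\mu_i$ [1, Proposition 4.4]. The gradients of the terms are orthogonal on every smaller $\mathcal C_{r'}$, and $\gamma_i\ge1+c\varepsilon^2$ for $i\ge1$. So halving the radius multiplies the root mean square of the gradient by at most $2^{-c\varepsilon^2}$.

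*Decay.* For $r\le\rho$, let $e(r)$ be the root mean square of $\nabla v-b$ on $\mathcal C_r$. The function $v-b\cdot y$ has bounded Laplacian and zero Neumann data on the faces. Compare it with the minimizer of the Dirichlet integral on $\mathcal C_r$ that has the same values on the spherical part of the boundary. The minimizer has no larger energy. By Poincaré's inequality along rays, the gradient of the difference has root mean square at most $Cr$. Therefore

$$e(r/2)\le2^{-c\varepsilon^2}e(r)+Cr.$$

By (3.1) and (2.1), $e(\rho)\le|b|+Cj\le2|b|$. Iterate $\lceil A\varepsilon^{-2}\rceil$ times, where $A$ is a large constant. We reach a radius $r\ge e^{-C4^j}$ with $e(r)\le2^{1-cA}|b|+C$.

The ball with centre $(0,0,r/2)$ and radius $r/10$ lies in $\mathcal C_r$. Let $E_j$ be the concentric ball of half that radius. If $A$ and $j$ are large, the mean of $|\nabla v-b|$ on $E_j$ is at most $|b|/2$. This proves the case $d=3$.

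For $d>3$, take the product with $(\frac14,\frac34)^{d-3}$, and multiply $E_j$ by the concentric cube of half the size. On a product domain, $v$ is the sum of the corresponding functions of the factors. ∎

## 6 Regularity for the Ritz Method

**Theorem 6.1.** *Assume (A), and let $f\in L^2(\Omega)$.*

1. *If $\Omega$ is smooth with curvature at most $\kappa$, then*
$$\|u_R\|_{H^2}\le C\big(\|f\|+\beta^{-1}\sqrt{L(\kappa\ell)}\,\|g\|_{H^{1/2}}\big).$$
2. *There is a constant $\kappa_0$ such that, whenever $\kappa\ell\ge\kappa_0$, there are a smooth $\Omega$ with $\tau=1/4$ and curvature at most $\kappa$, and a datum $g\ne0$, for which the solution with $f=0$ satisfies*
$$\|u_R\|_{H^2}\ge c\beta^{-1}\sqrt{L(\kappa\ell)}\,\|g\|_{H^{1/2}}.$$
3. *On every convex $\Omega$, $g\in H^{1/2,\gamma}(\partial\Omega)$ with $\gamma>1/2$ implies $u_R\in H^2(\Omega)$.*
4. *For each $d\ge2$ there is a convex $\Omega$ on which, for all $\alpha,\beta,w$ and $f=0$, some $g\in H^{1/2,1/2}(\partial\Omega)\subset H^{1/2}(\partial\Omega)$ gives $u_R\notin H^2(\Omega)$.*

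*Proof.* (1) The solution with data $(f,0)$ has $H^2$ norm at most $C\|f\|$, by Lemma 3.1(1). So let $f=0$. Let $h\in H^1$ extend $g/\beta$, and put $k=h-\lambda u_R$. Then $k=\partial_nu_R$ on the boundary.

Testing the equation with $\lambda k$ gives $a(h-k,k)=\lambda\int_{\partial\Omega}k^2$. Hence

$$\|k\|_{H^1}^2+\lambda\|k\|_{L^2(\partial\Omega)}^2\le C\|h\|_{H^1}^2.$$

If $\lambda\le1$, put $\tilde k=k$. If $\lambda>1$, put $\tilde k=(1-\delta/\ell)_+k$ and use the standard inequality

$$\int_{\{\delta<\ell\}}k^2\le C\big(\ell\|k\|^2_{L^2(\partial\Omega)}+\ell^2\|k\|_{H^1}^2\big).$$

In both cases $\|\nabla\tilde k\|+\ell^{-1}\|\tilde k\|\le C\|h\|_{H^1}$.

The domain $\Omega/\ell$ is admissible and has curvature at most $\kappa\ell$. Apply Corollary 4.5(2) there and scale back. We get $W$ with $W\cdot n=\partial_nu_R$ and $\|\nabla W\|\le C\sqrt{L(\kappa\ell)}\,\|h\|_{H^1}$. Lemma 3.1(2) and the energy estimate finish the proof.

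(2) Let $r=1/(\kappa\ell)$, $D_0=\ell^{-1}(\frac14,\frac34)^d$ and $D=D_0+B(0,r)$. Use coordinates $(x_1,x_2,y)$ in which a $(d-2)$-dimensional face of $D_0$ is $\{0\}\times(0,\frac1{2\ell})^{d-2}$. Put

$$k=\min\Big\{1,\frac{\log_+(1/|(x_1,x_2)|)}{\log(1/r)}\Big\}\,\chi(y),$$

where $\chi$ is a fixed cutoff equal to $1$ on $(0,\frac12)^{d-2}$. Then $\|k\|_{H^1}^2\le C/L(\kappa\ell)$.

For $y\in(0,\frac12)^{d-2}$, the slice of $D$ contains a quarter disc whose arc lies on $\partial D$, and $k=1$ on that arc. Apply Lemma 5.1 with $t=1$ and integrate in $y$. This gives $\|\nabla^2v_D^k\|\ge c$.

Replace $D_0$ by a close smooth convex outer approximation. Then $D$ becomes smooth with curvature at most $1/r$. By Lemma 3.3 and weak lower semicontinuity, $U=v^k_D$ still satisfies $\|\nabla^2U\|\ge c/2$. Also $\|U\|_{H^1}\le C\|k\|_{H^1}$.

On $\Omega=\ell D$, put $u(x)=\ell^{2-d/2}U(x/\ell)$. Then $\|\nabla^2u\|\ge c/2$. The function $u$ solves (1.1) with

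$$f=-\Delta u+wu,\qquad g/\beta=\ell^{1-d/2}(k+\lambda\ell U)(\cdot/\ell).$$

Since $\ell\le1$ and $\lambda\ell\le1$, we have $\|f\|+\beta^{-1}\|g\|_{H^{1/2}}\le CL(\kappa\ell)^{-1/2}$. Subtract the solution with data $(f,0)$. Its $H^2$ norm is below $c/4$ if $\kappa_0$ is large.

(3) Let $k\in H^1(\mathbb R^d)$ extend $g/\beta-\lambda u_R$. Then

$$u_R=u_0+v^k, \tag{6.1}$$

where $u_0-\Delta u_0=f+(1-w)u_R$ and $\partial_nu_0=0$. Lemma 3.1(1) gives $u_0\in H^2$.

Let $k_j$ be the part of $k$ at frequencies of order $2^j$. Corollary 4.5(1) and the trace inequality $\|k_j\|_{L^2(\partial\Omega)}^2\le C\|k_j\|\,\|k_j\|_{H^1}$ give

$$\|v^{k_j}\|_{H^2}\le C\sqrt{j+1}\,\|k_j\|_{H^1},\qquad\|v^{k_j}\|_{H^1}\le C2^{-j/2}\|k_j\|_{H^1}. \tag{6.2}$$

By interpolation, $\sum_jv^{k_j}$ converges in $H^{5/4}(\Omega)$. So $u_R$ has an extension in $H^{5/4}(\mathbb R^d)$, and we may choose $k$ with $\|k\|_{1,\gamma}<\infty$.

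Now split this $k$ at the frequencies $2^{2^j}$ instead. By Corollary 4.5(1), the $j$-th block contributes at most $C2^{j(1/2-\gamma)}\|k\|_{1,\gamma}$ to $\|v^k\|_{H^2}$. These bounds are summable.

(4) Start from a convex planar domain with infinitely many isolated polygonal corners $z_j$, of exterior angles $\omega_j$. The convex hull of a convergent sequence on a circle will do. Since

$$\int_{\mathbb R^2}\frac{d\xi}{(1+|\xi|^2)L(|\xi|)}=\infty,$$

point evaluation is unbounded for the norm $\|\cdot\|_{1,1/2}$ on $\mathbb R^2$. Choose Schwartz functions $k_j$ with $\|k_j\|_{1,1/2}\le1$ and $t_j:=k_j(z_j)\ge jC_{\omega_j}^{1/2}$, where $C_{\omega_j}$ is the constant of Lemma 5.1.

Round each corner by a circular arc tangent to its two sides. Take the radii so small that the sectors lie in disjoint neighbourhoods of the corners and $|k_j-t_j|\le1$ on the $j$-th arc. Call the resulting convex set $\Omega_2$, and put $\Omega=\Omega_2\times(0,1)^{d-2}$.

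Suppose every $g\in H^{1/2,1/2}$ gave $u_R\in H^2$. By the closed graph theorem, the solution map would be bounded. The data $g_j=\beta k_j(x_1,x_2)$ are bounded in $H^{1/2,1/2}(\partial\Omega)$, as one sees by multiplying by a cutoff in the other variables. So their solutions $u_j$ would be bounded in $H^2$.

On the $j$-th arc, $|\partial_nu_j-t_j|\le1+\lambda|u_j|$. Apply Lemma 5.1 on each slice, use $H^2(\Omega_2)\subset L^\infty$, and integrate over the slices. We obtain $j^2\le C_\lambda(1+\|u_j\|_{H^2}^2)$, a contradiction. ∎

**Theorem 6.2.** *Assume (A).*

1. *Let $\theta\in(0,1)$ and $\|f\|_\infty+\beta^{-1}\|g\|_{C^\theta(\partial\Omega)}\le1$. Then*
$$|\nabla u_R(x)|\le C\sqrt{L(\ell/\delta(x))}.$$
*If $\Omega$ is smooth with curvature at most $\kappa$, then $\|\nabla u_R\|_\infty\le C\sqrt{L(\kappa\ell)}$. If $d=2$, then $\|\nabla u_R\|_\infty\le C$ on every convex $\Omega$.*
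2. *Let $d\ge3$, $\alpha>0$, $f=1$ and $g=0$. On the domain $\Omega_*$ of Lemma 5.2,*
$$\limsup_{\delta(x)\to0}\frac{|\nabla u_R(x)|}{\sqrt{L(1/\delta(x))}}>0.$$
*For all large $\kappa$ there is a smooth convex $\Omega\supset\Omega_*$ in $[0,1]^d$, of curvature at most $\kappa$, on which $\|\nabla u_R\|_\infty\ge c_\lambda\sqrt{L(\kappa)}$.*

*Proof.* (1) We first show that

$$|u_R|\le C(\ell+\delta). \tag{6.3}$$

By the comparison principle, $|u_R|\le\Psi$ whenever $-\Delta\Psi+w\Psi\ge1$ and $\partial_n\Psi+\lambda\Psi\ge1$. If $\lambda\le1$, take

$$\Psi=\frac{|x-z|^2}{2\tau}+\frac{1+d/\tau}{c_w},$$

and note that $(x-z)\cdot n\ge\tau$. If $\lambda>1$, let $t\in[0,\sqrt d]$ be the distance to a supporting hyperplane of $\Omega$, and take

$$\Psi=\sqrt d\,t-\tfrac12t^2+(1+\sqrt d)\ell .$$

Choosing the hyperplane at a boundary point nearest to $x$ gives (6.3).

In particular $|\Delta u_R|\le C$. The interior gradient estimate then gives $|\nabla u_R(x)|\le C$ when $\delta(x)\ge\ell$.

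On $D=\Omega/\ell$, put $U(y)=u_R(\ell y)/\ell$. Then $|U-\Delta U|\le C(1+\delta_D)$, and $\partial_nU=\beta^{-1}g(\ell\,\cdot)-\lambda\ell U$ is bounded. By (3.1) and the interior estimate, $|\nabla U|\le CL(1/\delta_D)$ throughout $D$. By (2.1) and Morrey's inequality, $\partial_nU$ is bounded in $C^\theta(\partial D)$. Now (3.2) gives

$$|\nabla u_R(x)|\le C+C|\nabla v_D(x/\ell)|\qquad(\delta(x)\le\ell).$$

The three claims follow from Theorem 4.3, Lemma 4.1 and the remark after Theorem 4.3.

(2) The function $\psi=c_\lambda\exp(-\lambda|x-z|^2/(2\tau))$ satisfies $\partial_n\psi+\lambda\psi\le0$. It also satisfies $-\Delta\psi+w\psi\le1$ if $c_\lambda$ is small. So $u_R\ge\psi$, and $|\partial_nu_R|=\lambda u_R$ is bounded below by a positive constant.

By part (1), $\lambda u_R$ is Hölder continuous. Apply (3.2) on $\Omega$ itself to obtain

$$|\nabla u_R|\ge c_\lambda|\nabla v_\Omega|-C_\lambda. \tag{6.4}$$

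Lemma 5.2 now gives the first claim.

For the second, choose a smooth convex $\Omega'$ with $\Omega_*\subset\Omega'\subset\Omega_*+B(0,1/\kappa)$. Put $\Omega=\Omega'+B(0,1/\kappa)$, which has curvature at most $\kappa$. Lemma 3.3 gives

$$\|\nabla(v_\Omega-v_{\Omega_*})\|_{L^2(\Omega_*)}\le C\kappa^{-1/4}.$$

Take the largest odd $j$ with $e^{-C4^j}\ge\kappa^{-1/2}$, where $C$ is the constant of Lemma 5.2. The mean of $|\nabla v_\Omega|$ on $E_j$ is then at least $c2^j-C\ge c'\sqrt{L(\kappa)}$. Apply (6.4). ∎

We finish with the consequences for DRM. As in [9], let $\mathcal N_\rho(\mathcal D,\mathfrak n,B)$ be the class of logistic or tanh networks of depth $\mathcal D$ with at most $\mathfrak n$ nonzero weights, each bounded by $B$.

**Corollary 6.3.** *Assume (A), with no smoothness of $\partial\Omega$. Constants below may also depend on $\alpha,\beta,\mu$ and the norms of the data.*

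1. *Let $f\in L^2$, $g\in H^{1/2}$ and $\epsilon,\mu\in(0,1)$. Then $u_R$ is within $\epsilon$ in $H^1(\Omega)$ of the class*
$$\mathcal N_\rho\big(C\log(d+1),\ C\epsilon^{-d/(1-\mu)},\ C\epsilon^{-(9d+8)/(2-2\mu)}\big).$$
2. *Let $\alpha>0$, $f=1$ and $g=0$. For large $\mathcal B$, the $H^1$ distance from $u_R$ to $\{u:\|\nabla u\|_\infty\le\mathcal B\}$ is at most $e^{-c\mathcal B^2}$. If $d\ge3$ and $\Omega=\Omega_*$, it is at least $e^{-C\mathcal B^2}$.*

*Proof.* (1) In (6.1), discard the frequencies of $k$ above $C\epsilon^{-2}$. By (6.2) and Corollary 4.5(1), $u_R$ is within $\epsilon/2$ in $H^1$ of a function of $H^2$ norm at most $C\sqrt{L(1/\epsilon)}$. Extend this function to the unit cube.

By [7, Proposition 4.8], in the form of [9, Theorem 4.1 and Corollary 4.3], the displayed class approximates the unit ball of $H^2$ to accuracy $\epsilon$ in $H^1$. Apply this with $\mu/2$ and accuracy $c\epsilon/\sqrt{L(1/\epsilon)}$, and rescale the last layer. Passing from $\mu/2$ to $\mu$ absorbs the logarithms.

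(2) For small $s$, put $u(x)=u_R(z+(1-s)(x-z))$. Theorem 6.2 gives $\|\nabla u\|_\infty\le C\sqrt{L(1/s)}$. Since $u_R\in H^2$ by Lemma 3.1(1), we have $\|u-u_R\|_{H^1}\le Cs$. This proves the upper bound.

On $\Omega_*$, (6.4) and Lemma 5.2 provide $j$ with $2^j\le C\mathcal B$ such that the mean of $|\nabla u_R|$ on $E_j$ exceeds $\mathcal B+1$. Any $u$ with $\|\nabla u\|_\infty\le\mathcal B$ then satisfies $\|\nabla(u-u_R)\|\ge|E_j|^{1/2}\ge e^{-C\mathcal B^2}$. ∎

## 7 Conclusions and Extensions

Convexity alone gives neither $H^2$ regularity for data in $H^{1/2}$ nor, when $d\ge3$, Lipschitz regularity for the penalized Dirichlet problem. In both cases the exact loss is the square root of a logarithm. For DRM, the approximation rate of [9] survives on every convex domain. A bound on the network gradients, however, must in the worst case grow like $\sqrt{\log(1/\epsilon)}$ to allow accuracy $\epsilon$ in approximating $u_R$.

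Three questions remain open here. First, the gradient lower bound is proved for fixed $\alpha/\beta$, so its sharp dependence on the penalty is not determined. Second, we do not know whether $g\in H^{1/2}\cap L^\infty$ implies $u_R\in H^2$ on all convex domains when $d\ge3$. Third, we have not tracked the dependence of the constants on the dimension.

## References

[1] B. Andrews, J. Clutterbuck and D. Hauer, *Non-concavity of the Robin ground state*, Camb. J. Math. 8 (2020); arXiv:1711.02779.

[2] F. Cavalletti, A. Mondino and D. Semola, *Quantitative Obata's theorem*, Anal. PDE 16 (2023); arXiv:1910.06637.

[3] C. Duan, Y. Jiao, Y. Lai, D. Li, X. Lu and J. Z. Yang, *Convergence rate analysis for deep Ritz method*, Commun. Comput. Phys. 31 (2022), 1020–1048.

[4] W. E and B. Yu, *The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems*, Commun. Math. Stat. 6 (2018), 1–12.

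[5] J. Geng and Z. Shen, *The Neumann problem and Helmholtz decomposition in convex domains*, J. Funct. Anal. 259 (2010); arXiv:1001.0778.

[6] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[7] I. Gühring and M. Raslan, *Approximation rates for neural networks with encodable weights in smoothness spaces*, Neural Networks 134 (2021), 107–130.

[8] R. Jiang, H. Li and H. Zhang, *Heat kernel bounds on metric measure spaces and some applications*, Potential Anal. 44 (2016); arXiv:1407.5289.

[9] Y. Jiao, Y. Lai, Y. Lo, Y. Wang and Y. Yang, *Error analysis of deep Ritz methods for elliptic equations*, arXiv:2107.14478.

[10] P. D. Lamberti and L. Provenzano, *$H^2$-regularity of Steklov eigenfunctions on convex domains via Rellich–Pohozaev identity*, arXiv:2503.19852.

[11] P. D. Lamberti and L. Provenzano, *$H^2$-regularity on convex domains for Robin eigenfunctions with parameter of arbitrary sign*, arXiv:2507.16726.

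[12] V. Maz'ya, *Boundedness of the gradient of a solution to the Neumann–Laplace problem in a convex domain*, arXiv:0809.2514.

[13] J. Müller and M. Zeinhofer, *Error estimates for the deep Ritz method with boundary penalty*, Proc. Mach. Learn. Res. 190 (2022), 215–230.

[14] X. Xu, Y. Li and Z. Huang, *Refined generalization analysis of the deep Ritz method and physics-informed neural networks*, arXiv:2401.12526.

[15] S. Yang, D. Yang and W. Yuan, *Weighted global regularity estimates for elliptic problems with Robin boundary conditions in Lipschitz domains*, arXiv:2003.07609.
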